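# Is It Worth Asking the Agents? Guaranteed Equitability in Facility Location

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how small a Gini index of utilities can be guaranteed when locating $k$ facilities on $[0,1]$, whatever the number and locations of the agents. Spacing the facilities equally ignores the agents' reports and guarantees $(\sqrt{2k}-\sqrt{2k-1})^2\approx\frac1{8k}$. We prove that, for every $k$, no continuous deterministic mechanism does better, whether or not it is strategy proof. This barrier can nevertheless be broken. For all sufficiently large $k$, we construct a discontinuous, deterministic and strategy proof mechanism guaranteeing $(\frac18-c)/k$, where $c>0$ is a tiny absolute constant. No deterministic strategy proof mechanism gets below $\frac3{32k}$. For $k\ge2$, a randomized one guarantees $\frac1{12(k-1)}$ in expectation, which is asymptotically optimal even if we ignore incentives. Finally, we show that the best strategy proof approximation ratio of the complemented Gini index is $1+\Theta(1/k)$.

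## 1 Introduction

A mechanism collects private information in order to make a better decision. When the goal is equitability, it is not obvious that the information is of any use.

Walsh [2025] studies strategy proof facility location with equitability measured by the Gini index of utilities. His two best mechanisms barely consult the agents. MidOrNearest puts one facility at $1/2$, and EndPoint$_{1/4}$ puts two at $1/4$ and $3/4$. With three or more agents, a facility moves only when every agent is to one side of it. Suppose half of the agents live at the facilities and the other half as far from them as possible. The outcome is very unequal, yet neither mechanism reacts. Could a mechanism that does react promise more equality?

We therefore study the *guarantee* of a mechanism, the largest Gini index that it ever returns. We draw three conclusions.

First, **reacting continuously is useless**. For every number of facilities, equal spacing has exactly the best guarantee among continuous deterministic mechanisms, including manipulable ones.

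Second, and this is our main result, **a deterministic strategy proof mechanism beats equal spacing by a constant factor** once there are enough facilities. It counts the positions of agents in one region as votes in another, so that a very unequal profile overturns the outcome that made it unequal. The factor is extremely close to 1. The point is that the barrier comes from continuity and not from incentives.

Third, **a random shift is asymptotically as good as knowing where everyone is**. With many facilities, it beats every deterministic strategy proof mechanism without needing any reports.

## 2 Facility Location

There are $n$ agents at $x_1,\dots,x_n\in[0,1]$, with extremes $x_{\min}$ and $x_{\max}$. A mechanism maps the reports of any number of agents to $k$ locations in $[0,1]$. Locations may coincide, so it may use fewer than $k$. Agent $i$ has distance $d_i$ to the nearest facility and utility $u_i=1-d_i$.

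A mechanism is *strategy proof* iff no agent can reduce her distance (her expected distance, if it is randomized) by misreporting. It is *anonymous* iff it ignores the order of the reports. It is *unanimous* iff there is a facility at $x$ whenever all agents report $x$. A deterministic mechanism is *continuous* iff, for each $n$, the sorted vector of facility locations is a continuous function of the reports. All the deterministic mechanisms analysed by Walsh are continuous. So is any mechanism that places each facility by a median rule with phantoms [Moulin, 1980].

The Gini index of utilities is
$$G=\frac{\sum_{i,j}|u_i-u_j|}{2n\sum_i u_i},$$
taken to be 0 if all utilities are 0. The *guarantee* of a mechanism is the supremum of $G$ over all $n$ and all profiles. Its *approximation ratio* is the supremum of $(1-G_{opt})/(1-G)$, where $G_{opt}$ is the least Gini index possible on the profile. For a randomized mechanism, we replace $G$ by its expectation. None of our lower bounds assumes anonymity or unanimity.

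Let $S(t)$ be the fraction of agents with $d_i>t$, and $\bar d$ the mean distance. We repeatedly use
$$\Delta:=\frac1{2n^2}\sum_{i,j}|d_i-d_j|=\int_0^\infty S(1-S)\,dt,\qquad \bar d=\int_0^\infty S\,dt,\qquad G=\frac{\Delta}{1-\bar d}.\tag{1}$$

## 3 Equal Spacing

The Spread mechanism puts facility $j$ at the median of $x_{\min}$, $\frac{2j-1}{2k}$ and $x_{\max}$. For $k=1$ this is MidOrNearest, and for $k=2$ and $n\ge3$ it is EndPoint$_{1/4}$. Let
$$g_k=\left(\sqrt{2k}-\sqrt{2k-1}\right)^2,\qquad\text{so that}\qquad \frac1{8k-2}<g_k<\frac1{8k-3}.$$

**Theorem 1.** *Spread is strategy proof, and has guarantee $g_k$ and approximation ratio $1/(1-g_k)$.*

*Proof.* Each facility follows a median rule with phantoms, so no misreport brings any facility nearer. All distances are at most $\rho=\frac1{2k}$. Write $\bar d=\rho q$. By (1) and Jensen's inequality,
$$G\le\frac{\rho q(1-q)}{1-\rho q}.\tag{2}$$
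With $q^*=1/(1+\sqrt{1-\rho})$, we have the identity $g_k(1-\rho q)-\rho q(1-q)=\rho(q-q^*)^2$. Hence the right side of (2) has maximum $g_k$, attained at $q^*$.

Now put a fraction $q$ of the agents at 0 and the rest at $\rho$. Then (2) is an equality, while locating all facilities at $\rho/2$ gives $G=0$. Let $q$ tend to $q^*$. ∎

The same proof applies if we simply fix the facilities at the points $\frac{2j-1}{2k}$. The reports serve only to make Spread unanimous.

The ratios for one and two facilities are about $1.207$ and $1.077$. These correct the values $\frac{n^2+n}{n^2+1}$ and $\frac{15}{14}$ in Theorems 4 and 7 of Walsh [2025]. Two agents at 0 and two at $\frac1{2k}$ already give $\frac65>\frac{20}{17}$ for $k=1$, and $\frac{14}{13}>\frac{15}{14}$ for $k=2$.

## 4 One Facility

With one facility, **no use of the reports improves the guarantee**.

**Theorem 2.** *For $k=1$, every mechanism, even if randomized or manipulable, has guarantee at least $g_1=3-2\sqrt2$.*

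*Proof.* Put fractions $q$, $1-2q$ and $q$ of the agents at $0$, $1/2$ and $1$. Between consecutive multiples of $1/4$, the three distances are affine in the facility location $y$ and keep their order. There $G$ is a ratio of affine functions, and so is monotone. By symmetry, its minimum is at $y=0$, $1/4$ or $1/2$, where it equals
$$2q(1-q),\qquad \frac{2q(1-q)}{3-2q},\qquad \frac{q(1-2q)}{1-q}.$$
As $q\to1-1/\sqrt2$, these tend to $\sqrt2-1$, $3-2\sqrt2$ and $3-2\sqrt2$. ∎

## 5 Continuous Mechanisms

With three or more facilities, every profile has a solution strictly better than $g_k$, by a margin that depends only on $k$ (Theorem 6). A continuous mechanism cannot always find one. We show this by making the agents chase the mechanism's own output.

**Theorem 3.** *For every $k$, every continuous deterministic mechanism has guarantee at least $g_k$.*

*Proof.* Let $f$ be the mechanism. Facilities $y_1\le\dots\le y_k$ leave $k+1$ *holes*:
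$$h_0=0,\qquad h_j=\tfrac12(y_j+y_{j+1})\ \ (0<j<k),\qquad h_k=1.$$
The *depth* $\rho_j$ of hole $j$ is its distance to the nearest facility. Since $\rho_0+2\rho_1+\dots+2\rho_{k-1}+\rho_k=1$, the greatest depth is at least $\frac1{2k}$.

Fix $n>m>k$. Given $y$ and a probability vector $\lambda=(\lambda_0,\dots,\lambda_k)$, define a profile $x(y,\lambda)$ as follows. Cut $[0,m]$ into consecutive intervals $I_0,\dots,I_k$ of lengths $m\lambda_j$. Put agent $i\le m$ at
$$\sum_j\big|I_j\cap[i-1,i]\big|\,h_j,$$
and put the other $n-m$ agents at $y_1$. This profile is continuous in $(y,\lambda)$. There are only $k$ cuts, so all but at most $k$ of the first $m$ agents are at holes $h_j$ with $\lambda_j>0$.

Map $(y,\lambda)$ to the set of pairs $(f(x(y,\lambda)),\lambda')$ in which $\lambda'$ is supported on the deepest holes of $y$. The domain is compact and convex, the values are nonempty and convex, and the graph is closed. By Kakutani's [1941] theorem, there is a fixed point.

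At the fixed point, the mechanism returns $y$. So $n-m$ agents have distance 0, and at least $m-k$ have the greatest possible distance $\rho\ge\frac1{2k}$. With $q=m/n$ and $q'=(m-k)/n$, (1) gives
$$G\ge\frac{\rho q'(1-q)}{1-\rho q'}.$$
This increases with $\rho$, so we may replace $\rho$ by $\frac1{2k}$. Letting $n\to\infty$ with $q\to q^*$ gives $g_k$. ∎

## 6 Beating Equal Spacing

The simplest discontinuous mechanism is a majority vote between two fixed placements. This gains essentially nothing. A bare majority can sit at a facility that only one placement has, while the rest sit in that placement's deepest hole. The guarantee is then at least $\frac1{8k-2}$.

Our mechanism, Echo, exploits the fact that bad profiles are rigid. Nearly every agent must be close to a facility or close to a hole, so the agents' positions reveal where the facilities are.

We let each of several *districts* elect one of two grids of facilities. A separate region, the *relay*, observes which grid each district's agents fit, and records this in the shift of its own grid. If the profile is bad in the relay too, then the positions of the relay's agents echo the record. We count these positions as votes *against* the recorded grids. A bad profile thus overturns an election.

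This loop fails in three situations, each with its own remedy.

- If the districts are nearly empty, we gain because the relay's grid is slightly finer than average.
- If a district is too populous to be outvoted, it switches to a slightly finer grid.
- If the relay is nearly empty, it gives half of its facilities to the districts.

### The mechanism

**Layout.** Fix $T=256$, $\varepsilon=2^{-261}$, $\delta=2^{-300}$ and $J=\frac1{8\delta}$. Let $N$ be a large integer, $r=2(2J+1)N$ and $\tau=N^{-3/4}$. Asymptotic notation here refers to $N\to\infty$, uniformly in $n$ and the profile.

Stretch the interval to length $\Lambda=TNr(5-4\delta)$ and cut it into *blocks*. Each of $T$ districts has $N$ blocks of length $r$. The relay has $4TN$ blocks of length $(1-\delta)r$. There is always a facility at both ends of every block.

Each block has a local coordinate running linearly from 0 to $r$. The *phase* of a point is its local coordinate modulo $1/2$. The *core* of a block is the local interval $(\frac1{16},r-\frac1{16})$.

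Each block $b$ also has a threshold $t_b$. In each district, the thresholds are evenly spaced over $[\frac1{32},\frac3{64}]$. In the relay, they are evenly spaced over $[-\frac1{200T},\frac1{200T}]$.

**Grids.** In local coordinates, let $P(s)=\{s,s+1,\dots,s+r-1\}$. District blocks use the grids
$$A=P(\tfrac14),\qquad B=P(\tfrac38),\qquad E=P(\tfrac14)\cup P(\tfrac34),$$
$$C=\left\{a(J+\tfrac12)+\tfrac18+j(1-\delta)\ :\ a,j\in\mathbb Z,\ 0\le a<\tfrac{r}{J+1/2},\ 0\le j\le J\right\}.$$
The grid $C$ has at most $(1+4\delta)r$ points. Its inner gaps are $1-\delta$ or $5/8$, and its gaps to the block ends are $1/8$ and $1/2$. Its points, and the midpoints of its gaps of length $1-\delta$, have phases in $[0,\frac18]$. They therefore cannot be mistaken for those of $A$ or $B$.

Give each word $w\in\{-1,+1\}^T$ a shift $s_w\in[\frac14,\frac38]$, with different shifts at least $4\varepsilon=2^{-T}/8$ apart. Relay blocks use three nested grids for each word:

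- *sparse*: $\{s_w,s_w+2,\dots,s_w+r-2\}$;
- *normal*: $P(s_w)$;
- *dense*: $P(s_w)\cup P(s_w+\frac12)$.

Every grid lies in the local interval $[\frac18,r-\frac18]$.

**Tallies.** Only reports in cores are counted, each with weight $1/n$. Let $m_b$ be the weight in block $b$, and $W_i$ the weight in district $i$. Let
$$M=\sum_{b\text{ in the relay}}\min(m_b,\tau).$$
There is an *emergency* iff $M\le\frac1{16}$.

A report in district $i$ has a *vote* and a *label*. Its vote is $+1$ if it is strictly nearer to $A$ than to $B$ in its block, and $-1$ otherwise. Its label is $+1$ if its phase is within $\varepsilon$ of $1/4$, is $-1$ if its phase is within $\varepsilon$ of $3/8$, and is 0 otherwise. Let $v_i$ and $z_i$ be the weighted sums of the district's votes and labels respectively.

A report in the relay has label $w$ if its phase is within $\varepsilon$ of $s_w$, and the zero vector otherwise. In each relay block, take the weighted sum of the $i$th coordinates of the labels and truncate it to $[-\tau,\tau]$. Let $R_i$ be the sum of these truncated values.

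**Rules.**

1. In district $i$, grid $A$ wins if $v_i\ge R_i$. Otherwise $B$ wins.
2. Block $b$ of district $i$ opens the winner if $W_i-m_b\le t_b$. It opens $C$ if $W_i>t_b$. In an emergency it also opens $E$.
3. In relay block $b$, the symbol $+1$ is *available* in position $i$ if $z_i+m_b\ge t_b$, and $-1$ is available if $z_i-m_b<t_b$. The block opens a grid for every word whose symbols are all available. These grids are dense if $m_b>\tau$. If $m_b\le\tau$, they are sparse in an emergency and normal otherwise.
4. If all reports are strictly inside one block, we add facilities at $x_{\min}$ and $x_{\max}$.

Every district block opens the winner or $C$, and every relay block has an available word. Rule 4 is only there for unanimity. For large $N$, it applies only in an emergency, since it implies $M\le\tau$.

**Theorem 4.** *There is an absolute constant $c>0$ such that, for all sufficiently large $k$, Echo (with a suitable $N$) is a deterministic, anonymous, unanimous and strategy proof mechanism for $k$ facilities with guarantee at most $(\frac18-c)/k$.*

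*Proof.* Anonymity and unanimity are immediate. We prove strategy proofness, count the facilities, and then bound $\Delta$.

**Strategy proofness.** The union of the facilities of two deterministic strategy proof mechanisms is strategy proof. We can therefore treat Rule 4, together with the block ends, separately.

If Rule 4 applies to the sincere reports, an extreme agent has distance 0. Any other agent can only push the two facilities outwards or remove them. If it does not apply, an agent can trigger it only in a block whose interior does not contain her. An end of that block is then at least as near as the new facilities.

Now consider Rules 1 to 3. An agent outside the cores is always served by a block end. An agent in the core of block $b$ cares only about the grids opened in $b$.

Suppose $b$ is in the relay. A misreport within its core leaves $m_b$, $M$ and every $z_i$ unchanged. Any other misreport lowers $m_b$ by $1/n$ and changes each $z_i$ by at most $1/n$, so no new symbol becomes available. If $m_b>\tau$, the grids were already dense. If $m_b\le\tau$, the misreport cannot increase $M$, so it cannot end an emergency. In all cases, the set of facilities in $b$ can only shrink.

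Suppose $b$ is in district $i$. No misreport increases $W_i$, decreases $W_i-m_b$ or decreases $M$. So none of the three conditions in Rule 2 can change from false to true. It remains to consider the identity of the winner. With the other reports fixed, any report contributes between $-1/n$ and $1/n$ to $v_i-R_i$. The sincere report contributes $1/n$ if the agent strictly prefers $A$, and $-1/n$ otherwise. She therefore cannot change the winner to a grid that she strictly prefers.

**Number of facilities.** Call a district block *undecided* if it opens both the winner and $C$. Call a relay block undecided if it has more than one available word. An undecided block has $|W_i-t_b|\le m_b$ or $|z_i-t_b|\le m_b$, respectively, for some $i$. At most $\sqrt N$ blocks have $m_b>N^{-1/2}$, and only $O(\sqrt N)$ thresholds lie within $N^{-1/2}$ of any given number. Hence $O(\sqrt N)$ blocks are undecided.

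At most $N^{3/4}$ blocks have $m_b>\tau$, and every block holds $O(r)$ facilities. These blocks, the undecided blocks, the block ends and Rule 4 thus use $o(Nr)$ facilities in total.

Consider the remaining blocks. Grid $C$ opens only in districts with $W_i>\frac1{32}$, of which there are fewer than $T/8$. So winners and copies of $C$ use at most $TNr(1+\delta/2)$ facilities. Outside an emergency, the relay uses at most $4TNr$. In an emergency, the relay and the copies of $E$ each use at most $2TNr$. The total is always at most
$$K_N=TNr\,(5+\delta/2+o(1)).$$

**Equitability.** We claim that, on the stretched interval and for large $N$,
$$\Delta\le\frac{1-0.96\,\delta}{8}.\tag{3}$$

In an emergency, all distances are at most 1. They exceed $1/4$ only in the cores of sparse blocks, which hold weight at most $M\le\frac1{16}$. By (1), $\Delta\le\frac14\cdot\frac14+\frac34\cdot\frac1{16}=\frac7{64}$, which gives (3).

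Assume from now on that there is no emergency. All distances are then at most $1/2$. Call an agent *remote* if her distance exceeds $(1-\delta)/2$. A remote agent lies in the core of a district block that opens only the winner. If remote agents have weight at most $\frac1{100}$, then $\Delta\le\frac{1-\delta}8+\frac{\delta}{200}$, which is (3).

Otherwise, some district $i$ has remote agents of weight more than $\frac1{100T}$. One of its blocks does not open $C$, so
$$|v_i|\le W_i\le\tfrac3{64}.\tag{4}$$
Call an agent *moderate* if her distance is in $(\frac\varepsilon2,\frac{1-\varepsilon}2]$, and let $\mu$ be the fraction of moderate agents. We show that $\mu\ge\frac1{400T}$. Suppose not. Let $\sigma=+1$ if $A$ wins in district $i$, and $\sigma=-1$ if $B$ wins.

Take an agent in a core who is not moderate. In local coordinates, she is within $\varepsilon$ either of a point of an open grid, or of the midpoint of a gap longer than $3/4$ in an open grid. Gaps to block ends are at most $3/4$. Her phase is therefore within $\varepsilon$ of $\frac14$, $\frac38$, $[0,\frac18]$ or $s_w$, according as that grid is $A$, $B$, $C$ or a grid for $w$.

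In district $i$, it follows that remote agents have label $\sigma$, and only moderate agents can have label $-\sigma$. Hence
$$\sigma z_i>\frac1{100T}-\mu>\frac1{200T}.$$
So $\sigma$ is available in position $i$ in every relay block.

If a relay block is not undecided, its only word has $w_i=\sigma$, and every agent in its core who is not moderate has that word as her label. The block thus contributes at least $\min(m_b,\tau)-2\mu_b$ to $\sigma R_i$, where $\mu_b$ is the weight of its moderate agents. An undecided block contributes at least $\min(m_b,\tau)-2\tau$. Since $M>\frac1{16}$, for large $N$ we get
$$\sigma R_i\ge M-2\mu-O(\tau\sqrt N)>\tfrac3{64}.$$
By (4) and Rule 1, the other grid wins in district $i$. This contradiction proves $\mu\ge\frac1{400T}$.

Now $S(\frac\varepsilon2)-S(\frac{1-\varepsilon}2)=\mu$ and $S$ is nonincreasing. So $|S-\frac12|\ge\frac\mu2$ throughout $[0,\frac\varepsilon2]$ or throughout $[\frac{1-\varepsilon}2,\frac12]$. As $S(1-S)=\frac14-(S-\frac12)^2$,
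$$\Delta\le\frac{1-\varepsilon\mu^2}8\le\frac{1-\delta}8,$$
where we used $\varepsilon\mu^2\ge2^{-261}\cdot2^{-34}>\delta$. This proves (3).

Finally, given $k$, take the largest $N$ with $K_N\le k$. Since $K_{N+1}/K_N\to1$,
$$\frac k\Lambda\to\frac{5+\delta/2}{5-4\delta}<1+0.91\,\delta.$$
Stretched distances are at most 1, so on $[0,1]$ we have $G\le\Delta/(\Lambda-1)$. For large $k$, this gives $kG\le\frac18(1+0.91\delta)(1-0.96\delta)\le\frac18-\frac\delta{160}$. ∎

We have not tried to optimize $c$. However, no deterministic strategy proof mechanism can improve the leading constant $1/8$ by more than a quarter.

**Theorem 5.** *For every $k$, every deterministic strategy proof mechanism has guarantee at least $\frac3{32k}$.*

*Proof.* Spread $3m$ agents evenly over $[0,1]$, and put $m$ more anywhere. Let $y$ be a facility returned by the mechanism. Move the $m$ extra agents to $y$ one at a time. A facility remains at $y$ after each move, as otherwise the agent just moved would gain by reporting her old location. We end with a fraction $p=1/4$ of the agents at distance 0, and the rest evenly spread.

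Replacing the evenly spread agents by the uniform distribution changes $\Delta$ by $O(1/m)$, wherever the facilities are. After this replacement, $F=1-S$ rises continuously from $p$ to 1. Its slope is at most $2k(1-p)$, because each facility has two sides. By (1),
$$G\ge\Delta\ge\frac1{2k(1-p)}\int_p^1F(1-F)\,dF-O(1/m).\tag{5}$$
For $p=1/4$, the main term is $\frac3{32k}$. ∎

## 7 Randomized Mechanisms

For $k\ge2$, let $\ell=\frac2{2k-1}$. The Shift mechanism draws $s$ uniformly from $[0,\ell/2]$ and puts facilities at $s,s+\ell,\dots,s+(k-1)\ell$. It ignores the reports, yet is **asymptotically optimal among all mechanisms**.

**Theorem 6.** *For $k\ge2$, Shift is strategy proof and has guarantee at most $\frac1{12(k-1)}$. For $k\ge4$, it has a unanimous variant with the same properties. Every mechanism, even if randomized or manipulable, has guarantee at least $\frac1{12k}$.*

*Proof.* The lower bound is (5) with $p=0$, for which no incentive argument is needed.

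For the upper bound, note that $d_i$ equals the distance from $x_i$ to the whole lattice $s+\ell\mathbb Z$. Measure distances in units of $\ell$, so that they lie in $[0,\frac12]$. Expanding $(S(t)-(1-2t))^2\ge0$ gives $S(1-S)\le(4t-1)S+(1-2t)^2$. Integrating over $[0,\frac12]$,
$$\Delta\le\frac1{24}+\frac2n\sum_i\left(d_i-\tfrac14\right)^2.\tag{6}$$
As a function of the shift, $|d_i-\frac14|$ is a triangular wave of period $1/2$. It is therefore uniform on $[0,\frac14]$, with mean square $\frac1{48}$. Hence $\mathbb E\Delta\le\ell/12$ in the original units. As $\bar d\le\ell/2$ always,
$$\mathbb EG\le\frac{\ell/12}{1-\ell/2}=\frac1{12(k-1)}.$$

For unanimity, we change the outcome when all reports lie in an open cell $(a,a+\ell)$ of the lattice. We then put facilities at the medians of $x_{\min}$, $a+j\ell/3$ and $x_{\max}$, for $j=0,1,2,3$. Distances are at most $\ell/6$, so $\Delta\le\ell/24$. Thus (6) still holds, with the lattice distances on its right side.

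This variant is strategy proof for each fixed $s$. Suppose the sincere reports lie in an open cell, so that there are facilities at $x_{\min}$ and $x_{\max}$. A misreport inside the cell does not help, as for Spread. A misreport outside it yields only facilities outside the open cell, which are no nearer. Suppose instead that the sincere reports do not lie in an open cell. A misreport matters only if it puts all reports in an open cell not containing the agent. The end of that cell facing her was already a facility, and is at least as near as any new one. ∎

Randomization thus beats every continuous deterministic mechanism for $k\ge3$, and every deterministic strategy proof mechanism for $k\ge10$.

## 8 Approximation Ratios

A guarantee of $g$ implies an approximation ratio of at most $1/(1-g)$. We first show that, for large $k$, Echo also beats every continuous mechanism on this measure.

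**Theorem 7.** *Every continuous deterministic mechanism has approximation ratio at least $1+\frac1{8k}-O(1/k^2)$.*

*Proof.* We may assume $k\ge4$. In the profile from Theorem 3, all but at most $k$ agents occupy $k+2$ locations (adding empty ones if necessary). Form $\lfloor\frac{k+2}2\rfloor$ disjoint pairs of neighbouring locations. Let pair $j$ hold a fraction $a_j$ of the agents and have length $l_j$. By Cauchy–Schwarz, $\sum_j\sqrt{a_jl_j}\le1$, so two of the pairs have $a_jl_j\le4/(k-1)^2$.

Give these two pairs one facility each, and give every other location its own. Then $\Delta\le\bar d\le8/(k-1)^2+k/n$. As $n\to\infty$, we have $G_{opt}=O(1/k^2)$, while the mechanism has $G\ge g_k-o(1)$. ∎

The order $1/k$ cannot be improved by any strategy proof mechanism.

**Theorem 8.** *There is a constant $c'>0$ such that, for all sufficiently large $k$, every strategy proof mechanism, deterministic or randomized, has approximation ratio at least $1+c'/k$.*

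*Proof.* Let $m=\lfloor4k/5\rfloor$ and $t=k-m=m/4+O(1)$. Take points $1=p_1<\dots<p_m$ whose gaps are alternately 6 and 8. Stretch the interval to $[0,p_m+3]$, which has length at most $8k$.

For $X\subseteq\{1,\dots,m\}$ with $|X|\le t$, form a profile of $m$ pairs. Pair $j$ is *narrow*, at $p_j$ and $p_j+1$, if $j\in X$. Otherwise it is *wide*, at $p_j$ and $p_j+2$. Put facilities at $p_j-1$ and $p_j+2$ for narrow pairs, and at $p_j+1$ for wide pairs. Every agent then has distance 1, so $G_{opt}=0$. It is therefore enough to rule out, for some small constant $\eta>0$, that $\mathbb E\Delta\le\eta$ on all these stretched profiles.

Consider any outcome, and let $D$ be a median of the distances. The mean of $|d_i-D|$ is at most $2\Delta$. We need two facts.

First, $D\le\max(16,320\Delta)$. Suppose $D\ge16$, and let $L(s)$ be the total length of the points within $s$ of a facility. At least $m$ agents have distance at most $D$, and agents are at least 1 apart, so $L(D+\frac12)\ge m$. As $L$ is concave with $L(0)=0$, we get $L(D/4)\ge m/5$. Every point is within 4 of an agent, so at least $m/40$ agents have distance at most $D/4+4\le D/2$. Hence $2\Delta\ge D/160$.

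Second, an outcome with $\Delta\le\sqrt\eta$ serves most wide pairs near their midpoints. Call an agent *typical* if $|d_i-D|\le\frac1{10}$. The number $b$ of atypical agents is at most $40m\sqrt\eta$. A facility serves at most one typical agent on each side, so at least $2m-b-k$ facilities serve two. For at most $b$ of these, an atypical agent lies between the two. Thus at least $m-t-2b$ pairs of neighbouring typical agents share a facility lying between them.

The gaps within these pairs are integers within $1/5$ of $2D$, so they are all equal. No gap other than 2 occurs more than $m/2$ times in the profile. For small $\eta$ and large $k$, the common gap must therefore be 2. It follows that typical agents have distance at least $4/5$, and that at least $m-t-2b$ wide pairs have a facility within $1/10$ of their midpoint.

Now suppose $\mathbb E\Delta\le\eta$ on all the profiles, so that $\Delta>\sqrt\eta$ has probability at most $\sqrt\eta$. Choose $X$ uniformly among sets of size $t$, and $j$ uniformly in $X$. The agent at $p_j+1$ has expected distance at least $\frac45-O(\sqrt\eta)$.

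Let her report $p_j+2$ instead. This gives the profile for $X\setminus\{j\}$. Conditional on this profile, $j$ is uniform among its $m-t+1$ wide pairs. Except with probability $O(\sqrt\eta+1/k)$, there is a facility within $1/10$ of her true location. In the exceptional event, her distance is at most $1+D+|d-D|$, where $d$ is the distance from her reported location. We have $\mathbb E|d-D|=O(\eta)$ and $D\le16+320\Delta$. Her expected distance is thus at most $\frac1{10}+O(\sqrt\eta+1/k)$. For small $\eta$ and large $k$, this contradicts strategy proofness. ∎

## 9 Related Work

Procaccia and Tennenholtz [2013] began the study of approximate mechanism design for facility location, which Chan *et al.* [2021] survey. Moving an agent onto a facility, as in Theorem 5, is a standard step in this literature. Heo [2013] uses continuity to characterize median rules for two facilities. Fotakis and Tzamos [2014] show that, with three or more facilities, no anonymous deterministic strategy proof mechanism has a bounded ratio for the total distance.

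Our model, the complemented Gini index and the cases $k\le2$ of Spread come from Walsh [2025]. His bounds on the complemented index concern one or two facilities. He also remarks that the optimal Gini index stays away from 1. Theorems 2 and 6 show that its worst case is $3-2\sqrt2$ for one facility, and between $\frac1{12k}$ and $\frac1{12(k-1)}$ for $k\ge2$.

The closest work on many facilities is by Golomb and Tzamos [2017], who study additive error for the average and maximum distance. They use equally spaced facilities, a lottery between two interleaved grids, and an election between two grids. Shift is a continuous version of their lottery, and the elections in Echo build on theirs. For the average distance, an election alone improves on equal spacing by a constant factor. For the Gini index, as we saw, it does not.

The idea behind the relay comes from hat guessing, in which each player acts on what she sees of the others so that not all can be wrong. Aggarwal *et al.* [2011] and Ben-Zwi *et al.* [2015] use such puzzles to derandomize auctions. An extra difficulty here is that an agent can misreport into another region and so alter the signal that her own region receives.

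Other equity objectives include minimax envy [Cai *et al.*, 2016], the envy ratio [Ding *et al.*, 2026] and the maximum group effect [Guo and Zhou, 2026]. Barak and Talgam-Cohen [2026] compare ex ante and ex post evaluation of lotteries. Our guarantees are ex post in their sense, since we take the expectation of the realized Gini index.

## 10 Conclusions

| Mechanisms | Best guarantee | Best approximation ratio |
|---|---|---|
| Continuous, deterministic | exactly $g_k\approx\frac1{8k}$ | $1+\frac1{8k}+O(k^{-2})$ |
| Strategy proof, deterministic | between $\frac3{32k}$ and $\frac{1/8-c}k$ | between $1+\frac{c'}k$ and $1+\frac{1/8-c}k+O(k^{-2})$ |
| Strategy proof, randomized | between $\frac1{12k}$ and $\frac1{12(k-1)}$ | between $1+\frac{c'}k$ and $1+\frac1{12k-13}$ |
| Unrestricted | between $\frac1{12k}$ and $\frac1{12(k-1)}$ | 1 |

*Table 1: Results for $k\ge2$ facilities. Bounds involving $c$ or $c'$ need $k$ sufficiently large. For $k=1$, the best guarantee is $3-2\sqrt2$ in every row.*

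We asked whether the agents' reports help to guarantee equitability. They do not help with one facility, or if the mechanism is deterministic and continuous. With randomization, they can improve only lower order terms. They do help a deterministic strategy proof mechanism with many facilities, though never as much as a random shift does.

We have not determined the best constant for deterministic strategy proof mechanisms, which is at least $3/32$ and strictly below $1/8$. We also do not know how few facilities suffice for such a mechanism to beat equal spacing. Echo needs an enormous number, and the question is open already for two.
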